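\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{\|#1\|_{\mathbb{T}}}

\title{Non-uniform Littlewood--Offord inequalities\\ for distinct weights and root systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $S_n=\eps_1v_1+\dots+\eps_nv_n$, where the $\eps_i$ are independent uniform signs and the $v_i$ are non-zero vectors in a normed space. If no two weights agree up to sign, Stanley's solution of the Erd\H{o}s--Moser problem gives the best bound for $\sup_x\PP(S_n=x)$. We find the best bound at every point $x\ne0$ when, in addition, $\|v_i\|\le i$. This is one case of an inequality for all finite-dimensional representations of semisimple Lie algebras, which also contains the non-uniform inequality of Dzindzalieta and Ju\v{s}kevi\v{c}ius.

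We then answer the question of these authors on an inverse principle, for weights in the unit ball, $\|x\|\le(1-\delta)n$ and probabilities within a polynomial factor of their bound. As a consequence, for weights in the unit ball that are distinct up to sign, we determine the largest value of $\PP(S_n=x)$ asymptotically whenever $0<\|x\|=o(n)$. It has a phase transition at distance of order $n^{3/4}$.
\end{abstract}

\section{Introduction}

Throughout, $\eps_1,\dots,\eps_n$ are independent with $\PP(\eps_i=\pm1)=\frac12$, and the weights $v_1,\dots,v_n$ lie in a real normed space $E$, which may be taken to be finite-dimensional. We write
\[
R_n=\sum_{i=1}^n\eps_i,\qquad S_n=\sum_{i=1}^n\eps_iv_i,\qquad p_n(s)=\PP(s\le R_n<s+2).
\]
Thus $p_n(s)$ is the first atom of $R_n$ at or beyond $s$.

By theorems of Erd\H{o}s \cite{E} and Kleitman \cite{Kl}, non-zero weights satisfy $\PP(S_n=x)\le p_n(0)$. Dzindzalieta and Ju\v{s}kevi\v{c}ius \cite{DJ}, building on \cite{DJS}, showed how this bound improves as $x$ moves away from the origin.

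\begin{theorem}[\cite{DJ,LX}]\label{known}
If $0<\|v_i\|\le1$ for all $i$, then $\PP(S_n=x)\le p_n(\|x\|)$.
\end{theorem}

They treated Euclidean norms, and Luh and Xiang \cite{LX} proved the general case. The combinatorial input is Milner's theorem on intersecting antichains \cite{M}.

The uniform theory goes much further in two directions. The first is the Erd\H{o}s--Moser problem, in which the weights are distinct. S\'ark\"ozy and Szemer\'edi \cite{SS} found the order $n^{-3/2}$. Stanley \cite{S} used the hard Lefschetz theorem to show that consecutive integers are exactly extremal, and Proctor \cite{P} recast the proof in terms of $\mathfrak{sl}_2$. The second is the inverse theory of Tao and Vu \cite{TV}, made optimal by Nguyen and Vu \cite{NV}, which describes the weights for which some atom is large. None of these results takes account of where the atom lies. In this paper we develop both directions in the non-uniform setting, starting with Stanley's theorem.

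\begin{theorem}\label{EM}
Let $1\le q\le n$ be an integer and let $W=\sum_{i=1}^n\lceil i/q\rceil\eps_i$. Suppose that $0<\|v_i\|\le\lceil i/q\rceil$ for all $i$ and that no $q+1$ of the weights agree up to sign. Then for every $x\in E$,
\[
\PP(S_n=x)\le\PP\big(\|x\|\le W<\|x\|+2\big).
\]
\end{theorem}

The bound is attained at every $x\ne0$. Indeed, take $v_i=\lceil i/q\rceil x/k$, where $k$ is the integer in $[\|x\|,\|x\|+2)$ with the parity of $W$. The case $q=n$ is Theorem~\ref{known}. Any weights satisfy the norm condition after rescaling, so the cases $q=1$ and $q=2$ contain Stanley's bounds on the largest atom for distinct positive weights and for distinct non-zero weights.

Theorem~\ref{EM} comes from a statement about root systems. Let $\mathfrak g$ be a complex semisimple Lie algebra. Let $\mathfrak a$ be the real span of the coroots $\alpha^\vee$ in a Cartan subalgebra, and let $\Phi\subset\mathfrak a^*$ be the set of roots. After choosing positive roots, put
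\[
h_0=\sum_{\alpha>0}\alpha^\vee,\qquad |\nu|_\Phi=\sum_{\alpha>0}|\nu(\alpha^\vee)|\quad(\nu\in\mathfrak a^*).
\]
For a non-zero finite-dimensional $\mathfrak g$-module $V$, let $\mu_V$ be a random weight of $V$, chosen with probability proportional to its multiplicity. Put $W_V=\mu_V(h_0)$. This random variable is integer-valued, and its law does not depend on the choice of positive roots. Our main result is the following.

\begin{theorem}\label{main}
For a linear map $T:\mathfrak a^*\to E$ the following are equivalent.
\begin{enumerate}
\item[(a)] $T\alpha\ne0$ for all $\alpha\in\Phi$, and $\|T\nu\|\le|\nu|_\Phi$ for all $\nu\in\mathfrak a^*$.
\item[(b)] For every non-zero finite-dimensional module $V$ and every $x\in E$,
\[
\PP(T\mu_V=x)\le\PP\big(\|x\|\le W_V<\|x\|+2\big).
\]
\end{enumerate}
\end{theorem}

The proof does not use Milner's theorem. As in \cite{S,P}, we bound an atom by the dimension of the kernel of a raising operator. In those papers the operator is fixed. We let it depend on $T$, so that its commutator with its adjoint is the difference between the extremal configuration and the given one. A positivity argument then locates the kernel.

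\medskip
\noindent\textbf{Remark.} The norm $|\cdot|_\Phi$ is linear on each Weyl chamber, so the inequality in (a) need only be checked on the Weyl conjugates of the fundamental weights. Here are two further cases of the theorem.

Take $\mathfrak g=\mathfrak{sl}_n$ and $V=\bigwedge^m\mathbb C^n$. Let $v_1,\dots,v_n$ be distinct, with $\|\sum_{i\in B}v_i\|\le|B|(n-|B|)$ for all $B\subset[n]$. Then a uniformly random $m$-subset $A$ of $[n]$ satisfies
\[
\PP\Big(\sum_{i\in A}v_i=x\Big)\le\PP\Big(\|x\|\le\sum_{i\in A}(2i-n-1)<\|x\|+2\Big).
\]
Taking $\mathfrak g=\mathfrak{sl}_2^{\,n}$ and $V=(\mathbb C^m)^{\otimes n}$ shows that Theorem~\ref{known} stays true when the signs, on both sides, are replaced by uniform variables on $\{1-m,3-m,\dots,m-1\}$. This gives Conjecture~1 of \cite{DJ}, with the parity correction that is needed for odd $m$.

\medskip
Under a stronger hypothesis on $T$ we can replace the point $x$ by a set.

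\begin{theorem}\label{sets}
Suppose that the Weyl group contains $-1$, that $V$ is irreducible, and that the integer $k\ge1$ has the parity of $W_V$. Suppose that $T\alpha\ne0$ for all $\alpha\in\Phi$ and that the roots with $\|T\alpha\|\le2$ span $\mathfrak a^*$. If $A\subset E$ has $r$ points and its convex hull is at distance greater than $k-1$ from the origin, then
\[
\PP(T\mu_V\in A)\le\PP(k\le W_V<k+2r).
\]
\end{theorem}

For example, let $0=v_0<v_1<\dots<v_n$ be real numbers with consecutive gaps at most $1$. Then $\PP(S_n\ge k)\le\PP(\sum i\eps_i\ge k)$ for every $k\ge1$ with the parity of $n(n+1)/2$. The condition $v_i\le i$ would not suffice, as is shown by $k=2$ and the weights $\frac14,\frac12,3$. For the sums of Theorem~\ref{known}, the tail bound is in \cite{DJS}, and the bound for $r$ points also follows from the recent proof \cite{F} of Frankl's conjecture on intersecting families without long chains.

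We now return to weights in the unit ball. Question~1 of \cite{DJ} asks for an inverse principle to accompany Theorem~\ref{known}. Once $\|x\|$ is much larger than $\sqrt{n\log n}$, the atom at $x$ is smaller than every power of $n$, so it should be called large when it is close to $p_n(\|x\|)$.

A \emph{symmetric progression of rank $r$} is a set $Q=\{\sum_{j\le r}m_jg_j:\ m_j\in\Z,\ |m_j|\le M_j\}$. It is \emph{proper} if these sums are distinct. Put
\[
\kappa_n(s)=1+\frac{n^{3/2}}{n+s^2}.
\]

\begin{theorem}\label{inverse}
For $A>0$ and $0<\delta\le\frac12$ there is $K$ such that the following holds for $n\ge K$. Suppose that $\|v_i\|\le1$ for all $i$, that $s=\|x\|\le(1-\delta)n$, and that
\[
\PP(S_n=x)=\rho\,p_n(s)\quad\text{with}\quad\rho\ge n^{-A}.
\]
Let $\varphi$ be a functional of norm one with $\varphi(x)=s$. Change the signs of the weights so that $\varphi(v_i)\ge0$, and put $\Delta=(s/n)^2\sum_i(1-\varphi(v_i))$. Then all but at most $\delta n$ of the weights lie in a translate of a proper symmetric progression $Q$ of rank $r\le K$ with
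\[
|Q|\le K e^{-\Delta/4}\rho^{-1}n^{-r/2}\kappa_n(s).
\]
\end{theorem}

For $x=0$ this is the size bound of Nguyen and Vu. Applying their theorem after an exponential change of measure gives a progression centred at the origin, with $\sqrt n$ in place of $\kappa_n(s)$. The gain in Theorem~\ref{inverse}, which reaches a factor $\sqrt n$, arises because a large distant atom also forces the weights into a thin slab. Part (i) of the next theorem shows that $\kappa_n(s)$ cannot be replaced by a quantity of smaller order anywhere in the stated range.

For $s>0$, let $M_n(s)$ be the supremum of $\PP(S_n=x)$ over all normed spaces, all $x$ of norm $s$, and all weights with $0<\|v_i\|\le1$ and $v_i\ne\pm v_j$ for $i\ne j$. This is the Erd\H{o}s--Moser problem under the normalization of Theorem~\ref{known}. Define
\[
\vartheta(u)=\sum_{l\in\Z}e^{-\pi^2l^2u/2},\qquad \tau(b)=\sqrt{1-b+b^2/3}.
\]

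\begin{theorem}\label{asymp}
Let $n\to\infty$ and $s=s(n)>0$.
\begin{enumerate}
\item[(i)] For fixed $\delta>0$, uniformly in $s\le(1-\delta)n$,
\[
M_n(s)\asymp p_n(s)\Big(\frac1{n+s^2}+\frac1{n^{3/2}}\Big).
\]
\item[(ii)] If $s/\sqrt n\to t<\infty$, then
\[
M_n(s)\sim\sqrt{2/\pi}\;n^{-3/2}F(t),\qquad F(t)=\max_{0<b\le1}\frac b{\tau(b)}\,e^{-t^2/(2\tau(b)^2)}.
\]
\item[(iii)] If $s/\sqrt n\to\infty$ and $s=o(n)$, then
\[
M_n(s)\sim p_n(s)\sup_{\beta>0}\Psi(\beta),\qquad \Psi(\beta)=\beta e^{-\beta s^2/2}\,\vartheta(\beta^2n^3/12).
\]
\end{enumerate}
In (ii) and (iii), real weights in arithmetic progression are asymptotically extremal.
\end{theorem}

Poisson summation gives
\begin{equation}\label{poisson}
\sqrt u\,\vartheta(u)=\sqrt{2/\pi}\sum_{l\in\Z}e^{-2l^2/u}.
\end{equation}
It follows that $\sup\Psi\sim2/(es^2)$ if $s=o(n^{3/4})$. It also follows that $\sup\Psi=\sqrt{24/\pi}\,n^{-3/2}$ exactly when $s^2\ge z_*n^{3/2}$, where
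\[
z_*=\sup_{y>0}\frac2y\log\sum_{l\in\Z}e^{-24l^2/y^2}\approx0.266.
\]
The parameter $\beta$ is the step of the progression. Below the threshold the best step has order $s^{-2}$. Above it the supremum is approached only as $\beta\to0$, so that $S_n$ records $\sum\eps_i$ and $\sum i\eps_i$ separately and behaves like a two-dimensional sum.

\section{Proofs}

We begin with the exact inequalities. The following count is a form of the standard link between raising operators and the Sperner property \cite{S}.

\begin{lemma}\label{count}
Let $h$ be a Hermitian operator on a finite-dimensional space. Let $L$ map each eigenspace of $h$ into the sum of the eigenspaces with larger eigenvalues. Let $y_0<y_1<\dots<y_r$, and let $U$ be the sum of the eigenspaces with eigenvalues greater than $y_0$. Then the total multiplicity of $y_1,\dots,y_r$ is at most $\dim(U\cap\ker L^r)$.
\end{lemma}

\noindent\textit{Proof.} Put $y_{r+1}=\infty$. Let $B_i$ and $U_i$ be the sums of the eigenspaces with eigenvalues in $(y_i,y_{i+1})$ and in $[y_i,\infty)$, with $U_{r+1}=0$. Then $U=B_0+U_1$ and $LU_i\subset B_i+U_{i+1}$. Hence
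\[
L^rU\subset L^rB_0+L^{r-1}B_1+\dots+B_r.
\]
So the kernel of $L^r$ on $U$ has dimension at least $\dim U-\sum_i\dim B_i$, which is the multiplicity in question.\qed

\medskip
We recall some standard facts. Let $\alpha_i$ be the simple roots, $\omega_i$ the fundamental weights and $e_i,f_i$ the Chevalley generators. Then $[e_i,f_j]=\delta_{ij}\alpha_i^\vee$ and $\alpha_i(h_0)=2$. The module $V$ has an inner product for which the weight spaces are orthogonal and $e_i^*=f_i$. Let $V^j$ be the eigenspace of $h_0$ with eigenvalue $j$, and let $d_j=\dim V^j$. For positive numbers $c_i$, put $L=\sum_i\sqrt{c_i}\,e_i$. Then
\begin{equation}\label{comm}
[h_0,L]=2L,\qquad[L,L^*]=\sum_ic_i\alpha_i^\vee.
\end{equation}
The elements $L$, $h_0$ and $\sum_i\omega_i(h_0)c_i^{-1/2}f_i$ form a principal $\mathfrak{sl}_2$-triple (see \cite{Ko}). Therefore $L^r:V^j\to V^{j+2r}$ is onto for $j\ge0$, and
\begin{equation}\label{kernel}
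\dim(V^j\cap\ker L^r)=d_j-d_{j+2r}\qquad(j\ge0),
\end{equation}
whatever the $c_i$ are.

\medskip
\noindent\textit{Proof of Theorem~\ref{main}.} Assume (a) and put $k=\lceil\|x\|\rceil$. The functionals $\varphi$ on $E$ with $\|\varphi\|<1$ and $\varphi(x)>k-1$ form a non-empty open set. We choose one with $\varphi(T\alpha)\ne0$ for every root $\alpha$; a reduction to the line of this kind is used in \cite{LX}. Define $h\in\mathfrak a$ by $\nu(h)=\varphi(T\nu)$, and take the positive roots to be those with $\alpha(h)>0$.

Since $\omega_i$ is dominant, (a) gives $\omega_i(h)<|\omega_i|_\Phi=\omega_i(h_0)$. We may therefore take $c_i=\omega_i(h_0-h)$. With this choice \eqref{comm} becomes
\[
[L,L^*]=h_0-h.
\]
Let $U$ be the sum of the weight spaces with $\nu(h)>k-1$. Each $e_i$ increases the eigenvalue of $h$ by $\alpha_i(h)>0$, so Lemma~\ref{count} gives
\[
\PP(T\mu_V=x)\dim V\le\PP\big(\mu_V(h)=\varphi(x)\big)\dim V\le\dim(U\cap\ker L).
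\]
The space $U\cap\ker L$ is invariant under $h_0$, so it is the sum of its intersections with the spaces $V^j$. If $u\ne0$ lies in $U\cap\ker L\cap V^j$, then
\[
0\le\|L^*u\|^2=\langle[L,L^*]u,u\rangle=\langle(h_0-h)u,u\rangle<(j-k+1)\|u\|^2.
\]
Thus $j\ge k$. By \eqref{kernel},
\[
\dim(U\cap\ker L)\le\sum_{j\ge k}(d_j-d_{j+2})=d_k+d_{k+1}.
\]
The integers in $[\|x\|,\|x\|+2)$ are $k$ and $k+1$, so this proves (b).

Conversely, if $T\alpha=0$ for a root $\alpha$, then (b) fails for the adjoint module at $x=0$: the left side counts the Cartan subalgebra and the root space of $\alpha$, while the right side counts only the former. If $\|T\nu\|>|\nu|_\Phi$ for some $\nu$, then by continuity and homogeneity we may take $\nu$ integral. Let $V$ be the irreducible module with extreme weight $\nu$, and let $x=T\nu$. The left side of (b) is positive. The right side is zero, because $W_V\le|\nu|_\Phi$.\qed

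\medskip
\noindent\textit{Proof of Theorem~\ref{EM}.} First let $q=1$. Take $\mathfrak g=\mathfrak{so}_{2n+1}$ and let $V$ be the spin module. In the standard basis $u_1,\dots,u_n$ the roots are $\pm u_i$ and $\pm u_i\pm u_j$ with $i\ne j$. We may take $h_0=(2,4,\dots,2n)$, and $\mu_V$ has the law of $\frac12(\eps_1,\dots,\eps_n)$.

Put $T\nu=2\sum\nu_iv_i$. Then $T$ vanishes on no root, $T\mu_V$ has the law of $S_n$, and $W_V$ has the law of $W$. Let $\nu_1^*\le\dots\le\nu_n^*$ be the numbers $|\nu_i|$ in increasing order. By the rearrangement inequality,
\[
\|T\nu\|\le2\sum_i i|\nu_i|\le2\sum_i i\nu_i^*=|\nu|_\Phi.
\]
So Theorem~\ref{main} applies.

For general $q$, list the weights by increasing norm, keeping those that agree up to sign next to each other. The bounds $\|v_i\|\le\lceil i/q\rceil$ remain valid. Split the indices into residue classes modulo $q$. Within a class, no two weights agree up to sign and the $j$th weight has norm at most $j$. Apply Theorem~\ref{main} to the direct sum of the $q$ corresponding algebras and the tensor product of their spin modules.\qed

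\medskip
\noindent\textit{Proof of Theorem~\ref{sets}.} We pair off the levels of $V$, as Katona \cite{Ka} did for the cube. By separation, there is a functional $\varphi$ with $\|\varphi\|<1$ that exceeds $k-1$ on $A$ and vanishes on no $T\alpha$. Define $h$, the positive roots and $U$ as in the proof of Theorem~\ref{main}. The positive roots with $\alpha(h)\le2$ span $\mathfrak a^*$, so every simple root occurs in the expansion of one of them. Hence $0<\alpha_i(h)\le2$ for all $i$.

This time take $c_i=\omega_i(h_0)$, so that $(L,h_0,L^*)$ is an $\mathfrak{sl}_2$-triple. Conjugation by $w=\exp(\frac\pi2(L-L^*))$ sends the regular element $h_0$ to $-h_0$. So $w$ represents the unique element of the Weyl group that does this, which is $-1$. Consequently, all eigenvalues of $h$ that occur in $L^awU$ are less than $1-k+2a$, and
\begin{equation}\label{orth}
L^awU\perp U\qquad(0\le a\le k-1).
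\end{equation}

Let $j<k$ have the parity of $k$, and put $j'=2k-2-j$. Then $j'\ge k$ and $j'\ge|j|$. The operator $\psi=L^{k-1}w$ maps $V^j$ to $V^{j'}$ and preserves every $\mathfrak{sl}_2$-submodule. We claim that it is injective on $U\cap V^j$.

Suppose that $\psi u=0$ for some non-zero $u\in U\cap V^j$. Write $u=\sum_m u_m$, where $u_m$ lies in the isotypic component of highest weight $m$. For $m\ge j'$, the map $\psi$ is injective on the part of $V^j$ in that component, so $u_m=0$. Let $m$ be the largest index with $u_m\ne0$; then $|j|\le m<j'$. The vectors
\[
L^{(m-j)/2}u=L^{(m-j)/2}u_m\qquad\text{and}\qquad L^{(m+j)/2}wu=L^{(m+j)/2}wu_m
\]
are non-zero highest weight vectors of the irreducible $\mathfrak{sl}_2$-module generated by $u_m$, so they are proportional. But the first lies in $U$, and the second is orthogonal to $U$ by \eqref{orth}. This proves the claim.

Let $N^j=V^j\cap\ker L^r$. This is the part of $V^j$ in the components with $m<j+2r$, so $\psi N^j\subset N^{j'}$. By \eqref{orth}, $\psi(U\cap N^j)$ is orthogonal to $U\cap N^{j'}$. Hence
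\[
\dim(U\cap N^j)+\dim(U\cap N^{j'})\le\dim N^{j'}=d_{j'}-d_{j'+2r}.
\]
Summing over $j$ gives $\dim(U\cap\ker L^r)\le d_k+d_{k+2}+\dots+d_{k+2r-2}$. Since $\varphi$ takes at most $r$ values on $A$, Lemma~\ref{count} completes the proof.\qed

\medskip
The remaining proofs use Cram\'er's change of measure. In the setting of Theorem~\ref{inverse}, put $a_i=\varphi(v_i)\in[0,1]$ and define $\lambda$ by $\tanh\lambda=s/n$. Let $\xi_i$ be independent signs with $\EE\xi_i=\tanh(\lambda a_i)$; we call them the \emph{tilted signs}. Put
\[
\tilde p=\PP\Big(\sum_i\xi_iv_i=x\Big),\qquad D=\sum_i\log\frac{\cosh\lambda}{\cosh(\lambda a_i)}.
\]
Then $\PP(S_n=x)=e^{-\lambda s}(\cosh\lambda)^ne^{-D}\tilde p$. By Stirling's formula, the ratio of $p_n(s)$ to $\sqrt{2/(\pi n)}\,e^{-\lambda s}(\cosh\lambda)^n$ lies between positive constants depending on $\delta$, and it tends to $1$ if $s=o(n)$. Therefore
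\begin{equation}\label{tilt}
\rho\asymp\sqrt n\,e^{-D}\tilde p,\qquad\text{and}\qquad\rho\sim\sqrt{\pi n/2}\;e^{-D}\tilde p\quad\text{if }s=o(n).
\end{equation}
Convexity gives $\log\cosh(\lambda a_i)\le a_i\log\cosh\lambda$. Also $\log\cosh\lambda=-\frac12\log(1-s^2/n^2)\ge s^2/(2n^2)$. Hence $D\ge\Delta/2$.

We need the long range inverse theorem of Nguyen and Vu \cite[Theorem~3.2]{NV}. Here $\ell X$ denotes the $\ell$-fold sumset of $X$.
\begin{quote}
Let $X$ be a finite subset of a torsion-free abelian group, with $0\in X$ and $|\ell X|\le\ell^\gamma|X|$ for some integer $\ell\ge2$. Then $X$ lies in a proper symmetric progression of rank $r=O(\gamma)$ and size $O_\gamma(\ell^{-r}|\ell X|)$.
\end{quote}
We write $\tn y$ for the distance from $y$ to the nearest integer.

\medskip
\noindent\textit{Proof of Theorem~\ref{inverse}.} Constants may depend on $A$ and $\delta$. Up to \eqref{dual} we follow the level set argument of Hal\'asz \cite{H}, in the form given in \cite{NV}.

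Identify the group generated by the weights with $\Z^d$. Apply Fourier inversion to $\sum_i\frac12(1+\xi_i)v_i$. Since $|\EE\xi_i|\le1-\delta$, there is $c>0$ with
\[
\tilde p\le\int_{\mathbb T^d}\exp\Big(-2c\sum_i\tn{\theta\cdot v_i}^2\Big)d\theta\le\sum_{m\ge1}e^{-2c(m-1)}\operatorname{vol}(\Omega_m),
\]
where $\Omega_m=\{\theta:\sum_i\tn{\theta\cdot v_i}^2\le m\}$. So some $m\ge1$ satisfies $\operatorname{vol}(\Omega_m)\gtrsim e^{cm}\tilde p$. By \eqref{tilt} we have $\tilde p\gtrsim n^{-A-1/2}$, and hence $m=O(\log n)$.

For $v\in\Z^d$, let $N(v)$ be the root mean square of $\tn{\theta\cdot v}$ over $\Omega_m$. The function $N$ is even and subadditive, and $\sum_iN(v_i)^2\le m$. Put $B=\{v:N(v)\le1/10\}$. As $\cos2\pi y\ge1-2\pi^2\tn y^2$, the Fourier coefficient of the indicator of $\Omega_m$ at each point of $B$ is at least $\frac12\operatorname{vol}(\Omega_m)$. Parseval's identity and \eqref{tilt} give
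\begin{equation}\label{dual}
|B|\le\frac4{\operatorname{vol}(\Omega_m)}\lesssim e^{-cm}e^{-\Delta/2}\rho^{-1}\sqrt n.
\end{equation}

We now use the position of the atom. Put $\eta=\min\{1,\frac2{\delta n}\sum_i(1-a_i)\}$. By the definition of $\Delta$,
\begin{equation}\label{eta}
\eta\,e^{-\Delta/4}\lesssim\frac n{n+s^2}.
\end{equation}
By Markov's inequality, there is a set $I$ of at least $(1-\delta)n$ indices with $N(v_i)^2\le2m/(\delta n)$ and $1-a_i\le\eta$. Let $u$ be one of the weights with index in $I$, and put
\[
X=\{v_i-u:i\in I\},\qquad \ell=\Big\lfloor\tfrac1{30}\sqrt{\delta n/(2m)}\Big\rfloor.
\]
Subadditivity gives $\ell X+ju\subset B$ for $0\le j\le\ell$.

Suppose that $\eta\le\frac12$. Then $\varphi(u)\ge\frac12$, while $\varphi(\ell X)$ lies in an interval of length $\ell\eta$. So the translates $\ell X+ju$ are disjoint when $j$ runs over the multiples of $\lfloor2\ell\eta\rfloor+1$. At least $\ell/(2\ell\eta+1)$ of these multiples lie in $[0,\ell]$. Thus
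\[
|\ell X|\le(2\eta+1/\ell)|B|,
\]
and this is trivially true for $\eta>\frac12$ as well. With \eqref{dual} and \eqref{eta} we obtain
\[
|\ell X|\lesssim\sqrt m\,e^{-cm}e^{-\Delta/4}\rho^{-1}\kappa_n(s).
\]
For large $n$ we have $|\ell X|\le n^{A+1}$ and $\ell\ge n^{1/3}$. The long range inverse theorem now places $X$ in a proper symmetric progression $Q$ of rank $r=O(1)$ with
\[
|Q|\lesssim m^{(r+1)/2}e^{-cm}e^{-\Delta/4}\rho^{-1}n^{-r/2}\kappa_n(s).
\]
The factor involving $m$ is bounded, and $v_i\in u+Q$ for all $i\in I$.\qed

\medskip
To obtain the constants in Theorem~\ref{asymp} we need a local estimate that is uniform in the step of the progression.

\begin{lemma}\label{local}
Fix $K>0$ and $0<\gamma\le\frac12$, and let $n\to\infty$. Let $J\subset[0,Kn]$ be a set of $N\ge n/2$ integers with mean $\bar\jmath$. Suppose that every residue class, to every modulus at least $2$, misses at least $\gamma n$ elements of $J$. For $j\in J$ let $a_j=a-\beta j\in(0,1]$, where $\beta>0$, and let $\xi_j$ be independent signs with $\max_j|\EE\xi_j|=o(1)$. Put
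\[
S=\sum_{j\in J}a_j\xi_j,\qquad\Sigma^2=\sum_{j\in J}a_j^2,\qquad\sigma^2=\sum_{j\in J}(j-\bar\jmath)^2.
\]
Then, uniformly in $w$, $a$ and $\beta$,
\begin{equation}\label{loc}
\PP(S=w)\le\sqrt{\frac2\pi}\,\frac\beta\Sigma\,\vartheta\Big(\frac{N\beta^2\sigma^2}{\Sigma^2}\Big)\Big(e^{-(w-\EE S)^2/(2\Sigma^2)}+o(1)\Big).
\end{equation}
If $a/\beta$ is an integer, then every closed interval of length $4$ contains a point $w$ at which \eqref{loc} holds with equality, up to the term $o(1)$.
\end{lemma}

\noindent\textit{Proof.} Note that $\sigma^2\ge(N^3-N)/12$, so $\sigma^2\asymp n^3$. We first show that for $|\theta_1|,|\theta_2|\le\frac12$,
\begin{equation}\label{minor}
\sum_{j\in J}\tn{\theta_1+j\theta_2}^2\gtrsim\min\{n,\ n\theta_1^2+n^3\theta_2^2\}.
\end{equation}
Write the left side as $\eta^2n$; we may assume that $\eta$ is less than a small constant. Let $J'$ consist of the $j\in J$ with $\tn{\theta_1+j\theta_2}\le\eta\sqrt{2/\gamma}$. It misses at most $\gamma n/2$ elements of $J$. So $|J'|\ge n/4$, and $J'-J'$ generates $\Z$.

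Let $d=\max J'-\min J'\asymp n$. The Cayley graph of $\Z/d\Z$ defined by $J'-J'$ is connected and has degree $\gtrsim d$. Its diameter is bounded, since the neighbourhoods of every third vertex on a shortest path are disjoint. As $\pm d\in J'-J'$, every integer $i\in[0,n]$ is a sum of boundedly many elements of $J'-J'$. Hence $\tn{i\theta_2}=O(\eta)<\frac14$ for all these $i$, which forces $|\theta_2|=O(\eta/n)$. Any element of $J'$ then gives $|\theta_1|=O(\eta)$. This proves \eqref{minor}.

Let $Y=\sum\xi_j$ and $Z=\sum(j-\bar\jmath)\xi_j$. The pair $(Y,Z)$ takes values in
\[
\Lambda=\{(2m_1-N,\ 2m_2-2\bar\jmath m_1):m_1,m_2\in\Z\},
\]
a translate of a lattice of covolume $4$. To a point $(y,z)$ attach the normalized coordinates $\zeta=((y-\EE Y)/\sqrt N,\ (z-\EE Z)/\sigma)$. In these coordinates $(Y,Z)$ is a sum of independent centred vectors of size $O(n^{-1/2})$, and its covariance tends to the identity. Fourier inversion, with \eqref{minor} providing domination, gives uniformly on $\Lambda$
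\[
\PP(Y=y,Z=z)=\frac2{\pi\sqrt N\sigma}\big(e^{-|\zeta|^2/2}+o(1)\big).
\]
In particular, these probabilities are $O(n^{-2})$.

Given $\zeta\ne0$, tilt the law exponentially by the unit vector $\zeta/|\zeta|$, in normalized coordinates. The signs stay independent with means $o(1)$, and by Hoeffding's lemma the normalizing constant is at most $e^{1/2}$. Applying the bound $O(n^{-2})$ to the new law shows that $\PP(Y=y,Z=z)=O(n^{-2}e^{-|\zeta|})$. Combining the two estimates, we get
\begin{equation}\label{llt}
\PP(Y=y,Z=z)=\frac2{\pi\sqrt N\sigma}\big(e^{-|\zeta|^2/2}+o(1)e^{-|\zeta|/2}\big).
\end{equation}

Let $\bar a$ be the mean of the $a_j$. Then $S=\bar aY-\beta Z$ and $\Sigma^2=\bar a^2N+\beta^2\sigma^2$. In normalized coordinates, the event $S=w$ is a line at distance $|w-\EE S|/\Sigma$ from the origin. The points of this line with $y\equiv N\pmod2$ are equally spaced, with spacing $g=2\Sigma/(\sqrt N\beta\sigma)$. Let $g_0+lg$, $l\in\Z$, be their signed distances from the foot of the perpendicular from the origin. By Poisson summation,
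\begin{equation}\label{line}
\sum_le^{-(g_0+lg)^2/2}\le\sum_le^{-l^2g^2/2}=\frac{\sqrt{2\pi}}g\,\vartheta(4/g^2)\asymp1+\frac1g.
\end{equation}
The error terms in \eqref{llt} add up to $o(1+1/g)$ along the line. Summing \eqref{llt} therefore gives \eqref{loc}.

Finally, suppose that $a/\beta\in\Z$. If the line meets $\Lambda$, then all its points with $y\equiv N\pmod2$ lie in $\Lambda$. Given $w_0$, take the foot of the perpendicular to the line $S=w_0$, and choose a point $(y,z)\in\Lambda$ within $1$ of it in both unnormalized coordinates. Then $w=\bar ay-\beta z$ satisfies $|w-w_0|\le2$. For this $w$ we may take $g_0=O(n^{-1/2})$, so the two sums in \eqref{line} are asymptotically equal.\qed

\medskip
\noindent\textit{Proof of Theorem~\ref{asymp}.} The function $\vartheta$ is decreasing, while $\sqrt u\,\vartheta(u)$ is increasing by \eqref{poisson}. So $\vartheta(u')\sim\vartheta(u)$ whenever $u'\sim u$. Moreover, $\vartheta(u)=1+O(u^{-1/2})$ and $\vartheta(u)\asymp1+u^{-1/2}$. Hence
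\begin{equation}\label{psi}
\Psi(\beta)\asymp(\beta+n^{-3/2})e^{-\beta s^2/2},\qquad\sup\Psi\asymp s^{-2}+n^{-3/2}.
\end{equation}

\emph{Lower bounds.} It suffices to produce an atom at a point $w\ge s$, since the weights can then be multiplied by $s/w$. For (ii) and (iii) we take $a_j=1-\beta j$ for $0\le j<n$, where $1/\beta\ge n$ is an integer. We let $w\in[s,s+4]$ be the point supplied by Lemma~\ref{local}.

For (ii), let $b$ attain the maximum in $F(t)$, take $1/\beta=\lceil n/b\rceil$, and use unbiased signs. Then $\Sigma^2\sim n\tau(b)^2$, and the lemma gives the required lower bound.

For (iii), choose $\beta$ with $\Psi(\beta)\sim\sup\Psi$. By \eqref{psi}, $\beta s^2=O(1)$, so $\beta n=o(1)$. Rounding $1/\beta$ up to an integer preserves these properties. Use the tilted signs. Then
\[
\Sigma^2\sim n,\qquad\sigma^2\sim n^3/12,\qquad D=\beta s^2/2+o(1),
\]
and $\EE S=s+O(\beta ns)=s+o(\sqrt n)$. By the lemma, the tilted probability of $w$ is asymptotic to $\sqrt{2/(\pi n)}\,\beta\,\vartheta(\beta^2n^3/12)$. Since $\lambda(w-s)=o(1)$, undoing the tilt as in \eqref{tilt} gives $\PP(S_n=w)\sim p_n(s)\Psi(\beta)$.

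For (i) we may pass to a subsequence, so only the case $s\asymp n$ remains. Choose $k\in[s+1,s+3)$ with the parity of $n$. Then $\PP(R_n=k)\asymp p_n(s)$. Given $R_n=k$, the integer $\sum i\eps_i$ has variance $O(n^3)$, so it takes some value $m$ with conditional probability $\gtrsim n^{-3/2}$. The weights $1-i/n^3$ therefore have an atom of size $\gtrsim n^{-3/2}p_n(s)$ at $k-m/n^3\ge s$.

\emph{Upper bound in (i).} We may assume that $\delta\le\frac12$ and $\rho\ge n^{-2}$. The weights are distinct up to sign, so the progression in Theorem~\ref{inverse} has rank $r\ge1$ and
\begin{equation}\label{size}
n/2\le|Q|\lesssim e^{-\Delta/4}\rho^{-1}n^{-r/2}\kappa_n(s).
\end{equation}
Thus $\rho\lesssim n^{-3/2}\kappa_n(s)$, which is the claimed bound.

\emph{Structure of nearly extremal weights.} Let $s=o(n)$, and take weights with $\PP(S_n=x)\sim M_n(s)$. Apply a generic functional of norm at most one that nearly norms $x$, and change signs. This gives distinct weights in $(0,1]$, does not decrease the probability, and changes $s$ by as little as we wish. The asymptotic values in (ii) and (iii) are unaffected. So we may assume that the weights are real and that $x=s$.

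Fix $0<\delta<1/10$. We have $\rho\gtrsim n^{-3/2}\kappa_n(s)$ by the lower bounds. For large $n$, \eqref{size} then forces
\[
r=1,\qquad|Q|=O(n),\qquad\Delta=O(1).
\]
Hence at least $(1-\delta)n$ of the weights can be written as $a_j=a-\beta j$, where $\beta>0$, the index $j$ runs over a set of integers $J\subset[0,Kn]$, and $K\ge1$ does not depend on $n$.

We clean up $J$ as in Nguyen's work on the uniform problem \cite{N}. Put $\gamma=\delta/\lceil\log_2(4K)\rceil$. If a residue class to some modulus at least $2$ misses fewer than $\gamma n$ elements of $J$, discard those elements and re-index the class by consecutive integers. Each such step at least halves the length of an interval containing $J$. After $\lceil\log_2(4K)\rceil$ steps we would have at least $(1-2\delta)n$ integers in an interval of length $n/4$, which is impossible. So the process stops at a set $J$ of $N\ge(1-2\delta)n$ indices to which Lemma~\ref{local} applies. The remaining weights lie in $(0,1]$ and are $\beta$-separated, where $\beta$ is the final step.

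\emph{Upper bound in (ii).} Put $b=\beta(N-1)\le1$ and $u=\Sigma/\sqrt N$. Comparing with the lowest and the highest $\beta$-separated sets in $[0,1]$ gives
\[
b/\sqrt3\le u\le(1+o(1))\tau(b).
\]
On $[0,1]$ the function $\tau$ decreases, and $y/\tau(y)$ increases from $0$ to $\sqrt3$. Choose $b'$ with $b'/\tau(b')=b/u$. If $b'\ge b$ then $u\le\tau(b')$, and otherwise $\tau(b)\le\tau(b')$. In both cases $u\le(1+o(1))\tau(b')$. Thus
\[
(b/u)\,e^{-y^2/(2u^2)}\le F(y)+o(1)\qquad\text{uniformly in }y\ge0.
\]
The factor in front of the last bracket of \eqref{loc} is $\sqrt{2/\pi}\,N^{-3/2}b/u+O(n^{-2})$. By Chebyshev's inequality, the discarded weights contribute at most $\delta^{1/4}\sqrt n$ in absolute value to $S_n$, except with probability $2\sqrt\delta$. Conditioning on their signs, we find
\[
\PP(S_n=s)\le\sqrt{2/\pi}\,N^{-3/2}\Big(F\big((t-\delta^{1/4})_+\big)+4\sqrt\delta+o(1)\Big).
\]
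Since $F$ is continuous, letting $\delta\to0$ proves (ii).

\emph{Upper bound in (iii).} The bound $\Delta=O(1)$ gives
\[
\beta N(N-1)/2\le\sum_{j\in J}(1-a_j)=O(n^2/s^2)=o(n).
\]
So $\beta n=o(1)$, and $a_j\to1$ uniformly on $J$. Every term of $D$ is non-negative, and $\lambda\sim s/n$. Hence for large $n$,
\[
D\ge\sum_{j\in J}\lambda(1-a_j)\tanh(\lambda a_j)\ge(1-5\delta)\beta s^2/2.
\]
Also $\Sigma^2\sim N$ and $N\sigma^2/\Sigma^2\ge(1-5\delta)^2n^3/12$. Condition on the tilted signs of the discarded weights and apply \eqref{loc} to the rest. With \eqref{tilt}, this gives
\[
\rho\le(1+o(1))\frac{\sqrt{n/N}}{1-5\delta}\,\Psi\big((1-5\delta)\beta\big)\le\frac{1+o(1)}{(1-5\delta)^2}\sup\Psi.
\]
Letting $\delta\to0$ completes the proof.\qed

\section{Open questions and conjectures}

For $t^2\le1/3$ the maximum that defines $F(t)$ is attained at $b=1$, which corresponds to weights proportional to $1,\dots,n$. This suggests that near the origin the hypothesis of Theorem~\ref{EM} can be relaxed without losing exactness.

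\medskip
\noindent\textbf{Conjecture 1.} There is $c>0$ such that, for $q=1$, large $n$ and $\|x\|\le cn^{3/2}$, Theorem~\ref{EM} holds under the weaker condition $0<\|v_i\|\le n$.

\medskip
When $W$ is odd, our equality example does not cover $x=0$. For $q=n$ this case was settled in \cite[Theorem~4]{DJ}.

\medskip
\noindent\textbf{Question 1.} Suppose that $n(n+1)/2$ is odd. Do the weights $1,\dots,n-1,n+1$ maximize $\PP(S_n=0)$ among distinct positive weights?

\medskip
At distances proportional to $n$, Theorem~\ref{asymp} gives only the order of magnitude, and it does not cover the range $s=n-o(n)$.

\medskip
\noindent\textbf{Question 2.} What is the asymptotic value of $M_n(s)$ when $s/n$ tends to a limit in $(0,1]$?

\begin{thebibliography}{99}

\bibitem{E} P. Erd\H{o}s, On a lemma of Littlewood and Offord, \emph{Bull. Amer. Math. Soc.} 51 (1945), 898--902.

\bibitem{Kl} D. J. Kleitman, On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors, \emph{Adv. Math.} 5 (1970), 155--157.

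\bibitem{DJ} D. Dzindzalieta and T. Ju\v{s}kevi\v{c}ius, A non-uniform Littlewood--Offord inequality, arXiv:1910.10041.

\bibitem{DJS} D. Dzindzalieta, T. Ju\v{s}kevi\v{c}ius and M. \v{S}ileikis, Optimal probability inequalities for random walks related to problems in extremal combinatorics, \emph{SIAM J. Discrete Math.} 26 (2012), 828--837.

\bibitem{LX} K. Luh and D. Xiang, A nonuniform Littlewood--Offord inequality for all norms, arXiv:2008.12341.

\bibitem{M} E. C. Milner, A combinatorial theorem on systems of sets, \emph{J. London Math. Soc.} 43 (1968), 204--206.

\bibitem{SS} A. S\'ark\"ozy and E. Szemer\'edi, \"Uber ein Problem von Erd\H{o}s und Moser, \emph{Acta Arith.} 11 (1965), 205--208.

\bibitem{S} R. P. Stanley, Weyl groups, the hard Lefschetz theorem, and the Sperner property, \emph{SIAM J. Algebraic Discrete Methods} 1 (1980), 168--184.

\bibitem{P} R. A. Proctor, Solution of two difficult combinatorial problems with linear algebra, \emph{Amer. Math. Monthly} 89 (1982), 721--734.

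\bibitem{TV} T. Tao and V. Vu, Inverse Littlewood--Offord theorems and the condition number of random discrete matrices, \emph{Ann. of Math.} 169 (2009), 595--632.

\bibitem{NV} H. Nguyen and V. Vu, Optimal inverse Littlewood--Offord theorems, \emph{Adv. Math.} 226 (2011), 5298--5319; arXiv:1004.3967.

\bibitem{F} \emph{Proof of Frankl's conjectures on $k$-Sperner families with bounded unions}, preprint (2026), arXiv:2612.34910.

\bibitem{Ko} B. Kostant, The principal three-dimensional subgroup and the Betti numbers of a complex simple Lie group, \emph{Amer. J. Math.} 81 (1959), 973--1032.

\bibitem{Ka} G. O. H. Katona, Intersection theorems for systems of finite sets, \emph{Acta Math. Acad. Sci. Hungar.} 15 (1964), 329--337.

\bibitem{H} G. Hal\'asz, Estimates for the concentration function of combinatorial number theory and probability, \emph{Period. Math. Hungar.} 8 (1977), 197--211.

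\bibitem{N} H. H. Nguyen, A new approach to an old problem of Erd\H{o}s and Moser, arXiv:1112.0755.

\end{thebibliography}

\end{document}
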